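# A Short Convergence Proof for the Modified Fletcher–Reeves Projection Method for Monotone Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Abubakar, Kumam, Mohammad, Awwal and Sitthithakerngkiet introduced a modified Fletcher–Reeves projection method for equations $F(x)=0$ on a closed convex subset of $\mathbb R^n$. They showed that if $F$ is monotone and Lipschitz continuous and a solution exists, then every infinite sequence generated by the method satisfies $\liminf\|F(x_k)\|=0$. We give a short proof of this theorem. It uses the standard Fejér inequality and one observation: if the residuals stayed away from zero, the conjugate gradient correction would tend to zero. The proof uses no sufficient descent lemma, no preliminary bound on the directions and no lower bound on the step length. It needs only continuity in place of Lipschitz continuity, and it remains valid when the safeguard parameter of the method is zero.

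**Keywords:** monotone equations; convex constraints; Fletcher–Reeves method; projection method; global convergence

**MSC:** 65H10; 65K05; 90C56

## 1. Introduction

This paper concerns the problem of finding a point $x$ with

$$F(x)=0,\qquad x\in E, \tag{1}$$

where $E\subseteq\mathbb R^n$ is a closed convex set and $F:\mathbb R^n\to\mathbb R^n$ is a continuous mapping that is monotone:

$$\langle F(x)-F(y),x-y\rangle\ge0\qquad\text{for all }x,y\in\mathbb R^n.$$

Constrained equations occur, for instance, in chemical equilibrium [1] and compressive sensing [2]. When $n$ is large, conjugate gradient (CG) directions are attractive because they require no matrix storage.

Most CG methods for (1) rest on the hyperplane projection technique of Solodov and Svaiter [3], which Wang et al. [4] adapted to convex constraints. Papp and Rapajić [5] combined the technique with three-term directions of Fletcher–Reeves (FR) type. Abubakar et al. [6] inserted a safeguard into one of these directions and obtained a method for (1) called MFRM. Their main result ([6], Theorem 1) states that $\liminf\|F(x_k)\|=0$ when (1) is solvable and $F$ is monotone and Lipschitz continuous. Its proof uses three lemmas: one on the descent and size of the direction, one on the step length, and one on the iterates.

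Other analyses are available for related methods. Feng et al. [7] proved convergence of a family of CG projection methods without Lipschitz continuity. Gonçalves and Menezes [8] and Ou and Li [9] developed general frameworks. The shortest arguments known to us are those given by Jin et al. ([10], Theorem 4.1) and Hamiss et al. ([11], Theorems 1 and 2). To apply these arguments to MFRM, one must first show that its directions are bounded and satisfy a sufficient descent condition.

Here we show that this preparation can be omitted. In MFRM the FR coefficient multiplies the previous *step* $w_{k-1}=\alpha_{k-1}d_{k-1}$, and the Fejér inequality forces these steps to zero whatever the directions are. If the residuals stayed away from zero, we would therefore have $d_k=-F(x_k)+o(1)$. The line search would then have to reject arbitrarily short steps along what is almost the negative residual, which is impossible.

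The ingredients have a history. The Fejér inequality and the use of the last rejected trial step come from [3,4]. Powell [12] observed that a short step turns the Polak–Ribière–Polyak (PRP) direction toward steepest descent, and Gilbert and Nocedal [13] formalized this as Property (∗). Vanishing steps were used to control PRP-type directions by Zhang et al. [14], by Zhou [15] without a descent property, and by Li and Li [16] for monotone equations. Our contribution is to use this mechanism in place of both the direction lemma and the step length lemma for MFRM. We do not claim the removal of Lipschitz continuity as new.

Section 2 recalls the method and Section 3 contains the proof. Section 4 compares it with the earlier proofs.

## 2. Algorithm

We write $\|\cdot\|$ for the Euclidean norm and $F_k$ for $F(x_k)$.

**Definition 1.** *For a nonempty closed convex set $E\subseteq\mathbb R^n$ and $x\in\mathbb R^n$, the projection $P_E(x)$ is the point of $E$ nearest to $x$.*

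We need only the following textbook property of the projection.

**Lemma 1** ([17], Chapter 4)**.** *If $E\subseteq\mathbb R^n$ is nonempty, closed and convex, then $\|P_E(x)-P_E(y)\|\le\|x-y\|$ for all $x,y\in\mathbb R^n$.*

Our assumptions are the following.

- $(C_1)$ Problem (1) has a solution.
- $(C_2)$ $F$ is monotone on $\mathbb R^n$.
- $(C_3')$ $F$ is continuous on $\mathbb R^n$.

The first two are those of [6]. The third is weaker than the assumption $(C_3)$ of [6] that $F$ is Lipschitz continuous.

The MFRM direction is $d_0=-F_0$ and

$$d_k=-F_k+\frac{\|F_k\|^2\,w_{k-1}-\langle F_k,w_{k-1}\rangle F_k}{\max\{\mu\|w_{k-1}\|\|F_k\|,\ \|F_{k-1}\|^2\}},\qquad k\ge1, \tag{2}$$

where $w_{k-1}=\alpha_{k-1}d_{k-1}$. In [6] the safeguard parameter $\mu$ and the tolerance are positive. We also allow them to be zero. The choice $\mu=0$ gives the direction M3TFR1 of [5].

**Algorithm 1** (MFRM [6]).

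**Step 0.** Choose $x_0\in\mathbb R^n$, $\gamma>0$, $\sigma>0$, $\rho\in(0,1)$, $\mu\ge0$ and $Tol\ge0$. Put $k=0$.

**Step 1.** Stop if $\|F_k\|\le Tol$.

**Step 2.** Compute $d_k$ as above.

**Step 3.** Let $\alpha_k$ be the first number $\alpha$ in the list $\gamma,\gamma\rho,\gamma\rho^2,\dots$ for which

$$-\langle F(x_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\,\|F(x_k+\alpha d_k)\|\,\|d_k\|^2. \tag{3}$$

**Step 4.** Put $w_k=\alpha_kd_k$ and $z_k=x_k+w_k$. Stop if $z_k\in E$ and $\|F(z_k)\|\le Tol$. Otherwise put

$$x_{k+1}=P_E\big(x_k-\zeta_kF(z_k)\big),\qquad \zeta_k=\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}.$$

**Step 5.** Increase $k$ by one and return to Step 1.

As in [6], the convergence theorem concerns an infinite sequence generated by the algorithm. For such a sequence every $\zeta_k$ is defined, so $F(z_k)\ne0$. The next remark describes when the steps can be executed. It is not used in the proofs of Section 3.

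**Remark 1.** The denominator in (2) is positive by Step 1. The numerator is orthogonal to $F_k$, so as $\alpha\downarrow0$ the left side of (3) tends to $\|F_k\|^2>0$ and the right side tends to $0$. Hence Step 3 terminates.

Step 4 is undefined exactly when $F(z_k)=0$ and $z_k\notin E$. This can happen: for $F(s,t)=(s,0)$, $E=\{(s,t):s=t\}$, $x_0=(1,1)$, $\gamma=1$ and $Tol<1$, one gets $z_0=(0,1)$. Making (3) strict removes this exception, and Step 3 still terminates. The proofs below hold word for word for both forms of (3).

## 3. Convergence Analysis

We begin with the Fejér inequality of [3,4]. Its proof uses no property of $d_k$.

**Lemma 2.** *Assume $(C_1)$ and $(C_2)$, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 1. Then every solution $p$ of (1) satisfies*

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\sigma^2\|w_k\|^4\qquad(k\ge0). \tag{4}$$

*In particular, $\{x_k\}$ is bounded and $w_k\to0$.*

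**Proof.** Put $g=F(z_k)$. Taking $\alpha=\alpha_k$ in (3) and multiplying by $\alpha_k/\|g\|$ gives

$$\zeta_k\|g\|\ge\sigma\|w_k\|^2\ge0.$$

Monotonicity and $F(p)=0$ give $\langle g,z_k-p\rangle\ge0$, so $\langle g,x_k-p\rangle\ge\langle g,x_k-z_k\rangle=\zeta_k\|g\|^2$. Since $P_E(p)=p$, Lemma 1 yields

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-2\zeta_k\langle g,x_k-p\rangle+\zeta_k^2\|g\|^2\le\|x_k-p\|^2-\zeta_k^2\|g\|^2,$$

and (4) follows. Thus $\|x_k-p\|\le\|x_0-p\|$ and $\sigma^2\sum_k\|w_k\|^4\le\|x_0-p\|^2$. $\square$

The following theorem contains Theorem 1 of [6].

**Theorem 1.** *Assume $(C_1)$, $(C_2)$ and $(C_3')$, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 1. Then*

$$\liminf_{k\to\infty}\|F(x_k)\|=0.$$

**Proof.** Suppose that $\|F_k\|\ge\varepsilon>0$ for all large $k$, and put $y_k=x_k+w_k/\rho$. On each closed ball $F$ is bounded and uniformly continuous. Hence, by Lemma 2, $\{F_k\}$ is bounded and

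$$F(y_k)-F_k\to0. \tag{5}$$

For large $k$ the denominator in (2) is at least $\varepsilon^2$, so

$$\|d_k+F_k\|\le\frac{2\|F_k\|^2\|w_{k-1}\|}{\varepsilon^2}\to0. \tag{6}$$

Thus $\|d_k\|\ge\varepsilon/2$ eventually, and $\alpha_k=\|w_k\|/\|d_k\|\to0$. For large $k$ we therefore have $\alpha_k<\gamma$, so Step 3 tried and rejected $\alpha_k/\rho$:

$$-\langle F(y_k),d_k\rangle\le\sigma\,\frac{\alpha_k}{\rho}\,\|F(y_k)\|\,\|d_k\|^2.$$

By (5), (6) and the boundedness of $\{F_k\}$, the left side is $\|F_k\|^2+o(1)$ and the right side tends to $0$. This contradicts $\|F_k\|\ge\varepsilon$. $\square$

In particular, the algorithm cannot generate an infinite sequence when $Tol>0$. For $Tol=0$, convergence of the iterates follows in the usual way [3].

**Corollary 1.** *Under the hypotheses of Theorem 1, $\{x_k\}$ converges to a solution of (1), and $F(x_k)\to0$.*

**Proof.** By Theorem 1 and the boundedness of $\{x_k\}$, there is a subsequence along which $F_k\to0$ and $x_k$ converges to some $p$. Continuity gives $F(p)=0$. Also $p\in E$, because $E$ is closed and contains $x_k$ for $k\ge1$. By (4), $\|x_k-p\|$ is nonincreasing. Hence $x_k\to p$ and $F(x_k)\to0$. $\square$

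## 4. Comparison with Earlier Proofs

The method is unchanged, so we refer to [6] for numerical experiments and compare only the proofs. Those in [6,10,11] follow two routes. One bounds the step length from below by means of a Lipschitz constant. The other extracts limit points of the iterates and directions, and passes to the limit in both the descent inequality and the rejected line search test. Table 1 lists what each route uses.

**Table 1.** Ingredients used to prove $\liminf\|F_k\|=0$ for an infinite sequence of iterates.

| Ingredient | [6], Theorem 1; [11], Theorem 2 | [10], Theorem 4.1; [11], Theorem 1 | Section 3 |
|---|---|---|---|
| Fejér inequality | yes | yes | yes |
| Last rejected trial step | yes | yes | yes |
| Sufficient descent condition | yes | yes | no |
| Preliminary bound on the directions | yes | yes | no |
| Lower estimate for the step length | yes | no | no |
| Lipschitz constant | yes | no | no |
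| Limit points of iterates and directions | no | yes | no |
| Estimate (6) | no | no | yes |

The only added ingredient is (6), which follows from the triangle and Cauchy–Schwarz inequalities. In one line it bounds $\|d_k\|$ from above, bounds it from below, and determines $\langle F_k,d_k\rangle$ up to $o(1)$. In [6] these three pieces of information are obtained separately, and the upper bound requires $\mu>0$.

Compactness enters Theorem 1 only through the boundedness and uniform continuity of $F$ on balls. Under the original assumption $(C_3)$ both are immediate, so the proof of the theorem as stated in [6] uses no compactness.

**Remark 2.** The proof does not use the descent property implicitly, because formula (2) enters only through (6). Under $(C_1)$, $(C_2)$ and $(C_3')$, Theorem 1 and Corollary 1 therefore hold for every infinite sequence obtained when Step 2 is replaced by a rule satisfying

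$$\|d_k+F_k\|\le C\,\frac{\|F_k\|^2}{\|F_{k-1}\|^2}\,\|w_{k-1}\|\qquad(k\ge1)$$

for some constant $C$. An example is the two-term direction $d_k=-F_k+(\|F_k\|^2/\|F_{k-1}\|^2)\,w_{k-1}$, which has no term enforcing descent. For such rules, termination of Step 3 is part of the hypothesis that an infinite sequence is generated.

## 5. Conclusions

The convergence theorem for MFRM follows from the Fejér inequality and the single estimate (6). For a continuous monotone mapping on $\mathbb R^n$ with a zero in the closed convex set $E$, the argument shows that every infinite sequence generated by the method converges to a solution. Neither a Lipschitz constant nor the safeguard in the search direction is needed for this conclusion.

## References

1. Meintjes, K.; Morgan, A.P. A methodology for solving chemical equilibrium systems. *Appl. Math. Comput.* **1987**, *22*, 333–361.
2. Xiao, Y.; Zhu, H. A conjugate gradient method to solve convex constrained monotone equations with applications in compressive sensing. *J. Math. Anal. Appl.* **2013**, *405*, 310–319.
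3. Solodov, M.V.; Svaiter, B.F. A globally convergent inexact Newton method for systems of monotone equations. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*; Springer: Boston, MA, USA, 1998; pp. 355–369.
4. Wang, C.; Wang, Y.; Xu, C. A projection method for a system of nonlinear monotone equations with convex constraints. *Math. Methods Oper. Res.* **2007**, *66*, 33–46.
5. Papp, Z.; Rapajić, S. FR type methods for systems of large-scale nonlinear monotone equations. *Appl. Math. Comput.* **2015**, *269*, 816–823.
6. Abubakar, A.B.; Kumam, P.; Mohammad, H.; Awwal, A.M.; Sitthithakerngkiet, K. A modified Fletcher–Reeves conjugate gradient method for monotone nonlinear equations with some applications. *Mathematics* **2019**, *7*, 745.
7. Feng, D.; Sun, M.; Wang, X. A family of conjugate gradient methods for large-scale nonlinear equations. *J. Inequal. Appl.* **2017**, *2017*, 236.
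8. Gonçalves, M.L.N.; Menezes, T.C. A framework for convex-constrained monotone nonlinear equations and its special cases. Preprint, *Optimization Online*, **2021**.
9. Ou, Y.; Li, L. A unified convergence analysis of the derivative-free projection-based method for constrained nonlinear monotone equations. *Numer. Algorithms* **2023**, *93*, 1639–1660.
10. Jin, J.; Wang, H.; Deng, K. Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations. *arXiv* **2024**, arXiv:2403.14924.
11. Hamiss, K.; Alshahrani, M.; Syed, M.N. Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity. *arXiv* **2026**, arXiv:2605.15570.
12. Powell, M.J.D. Restart procedures for the conjugate gradient method. *Math. Program.* **1977**, *12*, 241–254.
13. Gilbert, J.C.; Nocedal, J. Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.* **1992**, *2*, 21–42.
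14. Zhang, L.; Zhou, W.; Li, D.H. A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence. *IMA J. Numer. Anal.* **2006**, *26*, 629–640.
15. Zhou, W. A short note on the global convergence of the unmodified PRP method. *Optim. Lett.* **2013**, *7*, 1367–1372.
16. Li, Q.; Li, D.H. A class of derivative-free methods for large-scale nonlinear monotone equations. *IMA J. Numer. Anal.* **2011**, *31*, 1625–1635.
17. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
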